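# Smoothed Sample Complexity of Robust Average-Reward Policy Evaluation at Every Wasserstein Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Known finite-sample guarantees for the value function of a Wasserstein-robust average-reward MDP need every kernel in the uncertainty set to mix, which is ensured by keeping the radius very small. We ask what policy evaluation costs at other radii. For a worst-case reward, no finite number of samples suffices, even with five states and a nominal chain that mixes in a constant number of steps. Hard rewards are rare, however, and we determine how rare. Suppose the $S$ state rewards are independent with densities at most $\phi$, and let $\rho$ be the normalized transport budget. For $\epsilon$ below an inverse polynomial, the minimax number of samples needed for accuracy $\epsilon$ with probability $1-\eta$ is

$$\tilde\Theta\!\left(\frac{\phi^2S^2}{\rho^4\eta^2\epsilon^2}\right).$$

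The upper bound holds for every nominal kernel, metric and positive radius. It depends only logarithmically on the number $A$ of actions and contains no logarithm of $1/\epsilon$. Sampling all state-action pairs equally often costs a further factor $SA$.

## 1 Introduction

Robust policy evaluation uses samples from a nominal model to compute the worst-case performance of a policy over an uncertainty set of transition kernels. Under the average-reward criterion there are two targets: the robust average reward $g$ and the robust value function $V^*$. The second is what a critic passes to a policy improvement step.

Xu, Mondal and Aggarwal [1] gave the first finite-sample analysis for $V^*$. They construct a semi-norm in which the robust Bellman operator contracts and obtain a rate of $\tilde O(\epsilon^{-2})$. For Wasserstein balls they assume an ergodic nominal chain and a radius below $d_{\min}b_0/m$. Here $d_{\min}$ is the smallest distance between states, and $b_0\le 1/S$ is the smallest entry of the $m$-step nominal kernel. Nature can therefore move less than a $1/S$ fraction of the mass, even between the two closest states. Later work removes the restriction for estimating $g$ and for finding a near-optimal policy [3], but not for estimating $V^*$.

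For the other two uncertainty sets in [1], a large radius does no harm. For contamination and total variation balls of radius $\delta$, the support function equals $\delta\min V$ plus $1-\delta$ times a monotone functional that commutes with constants. The Bellman operator then contracts the span by $1-\delta$. A Wasserstein adversary behaves differently, because it can spend its budget locally to seal off regions of the state space from one another. This leads to our question: *beyond the radius restriction, for how many rewards can $V^*$ still be learned, and with how many samples?*

### 1.1 Challenges and Contributions

If nature nearly seals off two regions with almost equal average rewards, their relative values depend on tiny escape probabilities. No contraction factor or mixing time is then bounded in terms of the nominal chain's mixing time and the radius.

Such an obstruction requires a near tie, which suggests a smoothed analysis. Two difficulties arise. First, nature has exponentially many strategies, so a union bound over ties fails. Second, a bound on the mixing of nature's optimal strategy does not give the optimal sample complexity. For that we must control the *sum* of the sensitivities of $V^*$ to all states, and show that a linear approximation is valid at a scale independent of the metric.

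Our contributions are as follows.

- We prove that for most rewards the robust Bellman operator is exactly affine on a ball of inverse-polynomial radius around $V^*$, and so is every empirical version of it. The total sensitivity of $V^*$ obeys a bound of the same order as our bound on a single hitting time (Theorem 4.2).
- We show that the plug-in estimator is optimal, up to a logarithm, among methods that sample all pairs equally. A multilevel correction saves a factor $SA$ (Theorems 5.2 and 5.3).
- We prove that the worst-case sample complexity is infinite (Theorem 6.1). We also prove a smoothed lower bound that matches the upper bound in $\phi$, $S$, $\rho$, $\eta$ and $\epsilon$ simultaneously (Theorem 6.2).

## 2 Related Work

Wang et al. [2] proved asymptotic convergence of robust average-reward temporal difference learning under a unichain assumption. The bound stated in [1] is $\tilde O(SA\,t_{\rm mix}^2(1-\gamma)^{-2}\epsilon^{-2})$, where the mixing time $t_{\rm mix}$ and contraction factor $\gamma$ refer to the whole uncertainty set. Lu, Chen and Si [3] show that any positive Wasserstein radius gives a Bellman solution of bounded span. They bound the cost of learning the optimal average reward and a near-optimal policy, and note that the solution need not be unique. Yang, Chen and Chi [4] obtain minimax rates for policy learning under total variation. We know of no earlier sample complexity bound for $V^*$ at an arbitrary Wasserstein radius without a mixing hypothesis.

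Smoothed analysis is due to Spielman and Teng [5], and we use the bounded-density model of Beier and Vöcking [6]. The closest structural work concerns games. Akian, Gaubert and Hochart [7] prove that the value function of an ergodic perfect-information stochastic game is unique for generic rewards, without quantitative bounds. Loff and Skomra [8] bound a condition number for *deterministic* games with random payoffs; see also [9, 10]. These papers assume known dynamics. Our Lemma 4.1 is in the spirit of the isolation lemma [11], and Theorem 4.2(b) plays the role of the reduced-cost bound in [8].

Our estimator combines Le Cam's classical one-step correction with importance sampling and multilevel Monte Carlo [12]. Multilevel estimators of robust support functions appear in [1, 2].

## 3 Formulation

### 3.1 Robust average-reward MDPs

There are $S\ge2$ states and $A$ actions, and the policy $\pi$ is known. The nominal next-state laws $p_s^a$ are unknown, and the learner may sample from any of them.

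Fix a metric $d$ with diameter $d_{\max}$, an order $l\ge1$ and a radius $\delta\in(0,d_{\max}]$. Put $c=(d/d_{\max})^l$ and $\rho=(\delta/d_{\max})^l$. The uncertainty set $\mathcal P$ is the product of the $l$-Wasserstein balls of radius $\delta$ around the $p_s^a$. The ball around $p$ has support function

$$\sigma_p(V)=\min\Big\{\sum_{x,y}\Gamma(x,y)V(y):\ \Gamma\ge0,\ \sum_y\Gamma(x,y)=p(x),\ \sum_{x,y}\Gamma(x,y)c(x,y)\le\rho\Big\}.\tag{1}$$

Let $H$ be a known number with the following property. For every state $y$, some kernel in $\mathcal P$ makes the chain of $\pi$ reach $y$ from every state within $H$ expected steps.

**The choice $H=1/\rho$ is always valid**, since nature can send mass $\rho$ to $y$ at each step. If the nominal chain is irreducible, as in [1], its largest expected hitting time is also valid, at every radius.

### 3.2 Robust Bellman operator

Write $\mathbf e$ for the all-ones vector, $e_x$ for a coordinate vector, and $\mathrm{sp}(V)=\max V-\min V$. The reward matters only through $r(s)=\sum_a\pi(a|s)r(s,a)$. Define

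$$\sigma(V)(s)=\sum_a\pi(a|s)\,\sigma_{p_s^a}(V),\qquad R_r(V)=r+\sigma(V)-V.$$

The robust Bellman equation [2] is

$$R_r(V)=g\,\mathbf e.\tag{2}$$

It always has a solution $V^*$, and $g=g(r)$ is unique (Lemma A.1). Uniqueness of $V^*$ always means uniqueness up to a constant. A *worst-case kernel at $V$* is a state transition matrix $Q$, induced by $\pi$ and an element of $\mathcal P$, with $QV=\sigma(V)$.

### 3.3 Smoothed rewards

**Assumption 3.1.** After the model is fixed, the rewards $r(s)\in[0,1]$ are drawn independently with densities at most $\phi$ and revealed to the learner.

For example, an adversary may choose any cube of side $1/\phi$ in $[0,1]^S$, from which $r$ is drawn uniformly. A learner is *$(\epsilon,\eta)$-accurate* if its output is within span distance $\epsilon$ of a solution of (2) with probability at least $1-\eta$. The probability is over the reward, the samples and the learner's own randomness. Throughout, $\eta\in(0,1)$ and

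$$K=\frac{18\,\phi SH}{\eta},\qquad \Lambda=\log\frac{36SA}{\eta}.$$

## 4 Local Linearity of Robust Bellman Operators

We first show that nature's optimal strategy usually has a state that it reaches quickly. Define the *influence* of a state $x$ by $\Delta_x(r)=g(r+e_x)-g(r)$.

**Lemma 4.1.** Under Assumption 3.1, $\Pr(\max_x\Delta_x(r)\le\Delta)\le\phi S\Delta$ for every $\Delta>0$. If $r\in[0,1]^S$ and $\Delta_x(r)\ge\Delta$, then $V^*$ is unique, and every worst-case kernel at $V^*$ reaches $x$ from every state within $3H/\Delta$ expected steps.

**Proof Sketch.** The partial derivatives of $g$ are nonnegative and sum to one. We use them to split the bad event among the coordinates. Along one coordinate, once the influence is at most $\Delta$, the function $g$ can rise by at most $\Delta$ more. For the second claim, the difference between the value functions of $r$ and $r+e_x$ is a Lyapunov function. The proof is in Appendix A.2.

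When $I-Q$ is invertible on $\mathbb R^S/\mathbb R\mathbf e$, let $Z$ be its inverse. The vector $Ze_y$ is the response of the value function to a unit change of reward at $y$. Define the *total sensitivity*

$$W(Q)=\sum_y\mathrm{sp}(Ze_y),\qquad\text{so that}\qquad \mathrm{sp}(Zf)\le W(Q)\,\|f\|_\infty .$$

**Theorem 4.2.** Under Assumption 3.1, the following hold together with probability at least $1-\eta/2$.

(a) Some state $x$ has $\Delta_x(r)\ge3H/K$. In particular $V^*$ is unique.

(b) Let $B=\{V:\mathrm{sp}(V-V^*)\le K^{-8}\}$. For *every* distribution $p$, the minimizer of $q^\top V$ over the ball around $p$ is unique and is the same for all $V\in B$.

(c) The worst-case kernel $Q$ at $V^*$ satisfies $W(Q)\le4K$.

**Proof Sketch.** The functions $\sigma_p$ are nonlinear only across at most $S^6$ hyperplanes. These do not depend on $p$, and each involves at most four states. A covering argument in dimension at most five keeps $V^*$ away from all of them.

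For (c), the hitting-time bound alone would give only $W(Q)=O(SK)$. To remove the factor $S$, we use that $V^*(y)-V^*(s_0)$ is bounded and monotone in $r(y)$, so its derivative is small on average. The proof is in Appendix A.3.

## 5 Efficient Estimators for the Robust Value Function

Both estimators rely on a concentration bound that does not depend on $S$ or on the metric.

**Lemma 5.1.** For all $p,p',V$ we have $|\sigma_{p'}(V)-\sigma_p(V)|\le\mathrm{TV}(p',p)\,\mathrm{sp}(V)$. If $V$ is fixed and nonconstant, and $\hat p$ is the empirical law of $n$ samples from $p$, then

$$\mathbb E\exp\big(n\,|\sigma_{\hat p}(V)-\sigma_p(V)|^2/\mathrm{sp}(V)^2\big)\le3.$$

**Plug-in estimator.** Draw $n$ samples at every pair, and let $\hat V$ solve (2) with the empirical laws $\hat p_s^a$ as centers.

**Theorem 5.2 (Uniform Sampling).** Fix a reward satisfying Theorem 4.2(a), and let $0<\epsilon\le H$. If $n\ge81K^2H^2\Lambda/\epsilon^2$, then $\mathrm{sp}(\hat V-V^*)\le\epsilon$ with probability at least $1-\eta/4$. Hence the plug-in estimator is $(\epsilon,\eta)$-accurate.

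**Corrected estimator.** By Theorem 4.2(c), few states can be highly sensitive, so samples should be allocated in proportion to sensitivity. A plug-in estimator with this allocation would still add up the biases of the lightly sampled pairs. We instead take one Newton step from a pilot estimate and evaluate the step by multilevel sampling.

---

**Algorithm 1: Sensitivity-Weighted Multilevel Correction**

Set $J=\lceil2\log_2(64KH/\epsilon)\rceil$, $L=\lceil\log_2(S^2A\Lambda)\rceil$ and $M=\lceil C_0(L+1)\Lambda\rceil$, where $C_0$ is a large absolute constant.

1. Compute the plug-in estimate $\hat V$ from $n_0=\lceil2^J/(SA)\rceil$ samples per pair. Let $\hat Q$ be a worst-case kernel of the empirical model at $\hat V$.
2. Compute $\hat Z=(I-\hat Q)^{-1}$ modulo constants. If it does not exist, return $\hat V$. Let $z_s$ be the representative of $\hat Ze_s$ with minimum zero. Put $w_s=\mathrm{sp}(z_s)$ and $\hat W=\sum_sw_s$.
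3. For each $j=J-L,\dots,J$, let $\bar X_j$ be the average of $M2^{J-j}$ independent copies of the following vector $X$.
   - Draw $s$ with probability $w_s/\hat W$, and draw $a\sim\pi(\cdot|s)$.
   - Draw $2^j$ fresh samples from $p_s^a$, and let $p'$ be their empirical law.
   - If $j>J-L$, let $p''$ be the empirical law of their first half. Otherwise let $p''=\hat p_s^a$.
   - Set $X=(\hat W/w_s)\big(\sigma_{p'}(\hat V)-\sigma_{p''}(\hat V)\big)z_s$.
4. Return $\hat V+\sum_j\bar X_j$.

---

**Theorem 5.3 (Adaptive Sampling).** Let $0<\epsilon\le\epsilon_0:=(K^8S^2A\Lambda)^{-1}$. Under Assumption 3.1, Algorithm 1 is $(\epsilon,\eta)$-accurate, and its total number of samples is at most

$$O\!\left(\frac{\phi^2S^2H^4}{\eta^2\epsilon^2}\,\Lambda^3\right).$$

For $\epsilon>\epsilon_0$ one can use Theorem 5.2, or run Algorithm 1 at accuracy $\epsilon_0$ for a polynomial cost independent of $\epsilon$. The proofs for this section are in Appendix B.

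## 6 Minimax Lower Bounds

An *$n$-learner* draws at most $n$ samples from each pair, in any adaptive order. Every learner with total budget $n$ is an $n$-learner.

In both theorems below, $l\ge1$ and $A$ are arbitrary, $\rho\le1/64$ and $\epsilon\le1/(200\rho)$. The nominal chains are irreducible and aperiodic, with mixing time bounded by an absolute constant. The difficulty is thus created by the adversary.

**Theorem 6.1 (Worst-Case Rewards).** There are a five-state metric space and a fixed reward with the following property. For every $n$ and every $n$-learner, there is a nominal kernel under which, with probability at least $1/4$, the output is farther than $\epsilon$ from every solution of (2).

**Theorem 6.2 (Smoothed Rewards).** Let $S\ge5$ be odd, $\phi\ge8$ and $\eta\le1/8$. There are a metric, a policy and a reward law satisfying Assumption 3.1 such that any $n$-learner that is $(\epsilon,\eta)$-accurate for all nominal kernels has

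$$n\ge c_0\,\frac{\phi^2S^2}{\rho^4\eta^2\epsilon^2},$$

where $c_0>0$ is an absolute constant.

The proofs are in Appendix C. Take $H=1/\rho$ and parameters in the range of Theorem 6.2. For $\epsilon\le\epsilon_0$, Theorems 5.3 and 6.2 determine the minimax total sample complexity up to the factor $\Lambda^3$. For methods that sample all pairs equally, Theorems 5.2 and 6.2 show that the total is $SA$ times as large, up to logarithms.

## 7 Conclusion

Beyond the radius restriction, Wasserstein-robust policy evaluation has infinite worst-case sample complexity. Its smoothed sample complexity is polynomial at every radius, and we have determined it up to logarithms.

There are three limitations. The threshold $\epsilon_0$ is the inverse of a polynomial of high degree, and for larger $\epsilon$ our bounds leave a gap of up to $SA$. Both estimators store an empirical model, and we do not know whether a model-free method attains the same rate. Finally, the guarantees concern the value function of the reward that was drawn. Perturbing a hard reward does not help to evaluate the original one.

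## References

[1] Y. Xu, W. U. Mondal, V. Aggarwal. Finite-sample analysis of policy evaluation for robust average reward reinforcement learning. NeurIPS 2025. arXiv:2502.16816.

[2] Y. Wang, A. Velasquez, G. Atia, A. Prater-Bennette, S. Zou. Model-free robust average-reward reinforcement learning. ICML 2023.

[3] C. Lu, Z. Chen, N. Si. Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.

[4] Y. Yang, Y. Chen, Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545.

[5] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

[6] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[7] M. Akian, S. Gaubert, A. Hochart. Generic uniqueness of the bias vector of finite zero-sum stochastic games with perfect information. arXiv:1610.09651.

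[8] B. Loff, M. Skomra. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975.

[9] B. Loff, M. Skomra. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149.

[10] A. Asadi, K. Chatterjee, R. Luo. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150.

[11] K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.

[12] M. Giles. Multilevel Monte Carlo methods. Acta Numerica, 2015.

[13] R. Gao, A. Kleywegt. Distributionally robust stochastic optimization with Wasserstein distance. Math. Oper. Res., 2023.

[14] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

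## Appendix A. Local Linearity of the Bellman Operator

### A.1 Basic Properties

The map $\sigma$ is monotone, concave in each coordinate, and commutes with adding constants. Hence it is 1-Lipschitz in $\|\cdot\|_\infty$. The following facts are standard, and we include proofs for completeness.

**Lemma A.1.** Let $r\in\mathbb R^S$.

(i) If $s$ maximizes $U-U'$, then $R_r(U)(s)\le R_r(U')(s)$.

(ii) Equation (2) has a solution, and every solution has $\mathrm{sp}(V)\le H\,\mathrm{sp}(r)$.

(iii) For every $U$, $\min R_r(U)\le g\le\max R_r(U)$. Consequently $g(r)$ is unique, is monotone in $r$, and satisfies $g(r+t\mathbf e)=g(r)+t$.

(iv) If $t>0$ and the rewards $r$ and $r+te_y$ have unique solutions $V$ and $V'$, then $y$ maximizes $V'-V$.

*Proof.* (i) Apply $\sigma$ to $U\le U'+(U-U')(s)\,\mathbf e$ and evaluate at $s$.

(ii) For any $V$, put $\beta=\max(V-\sigma(V))$. The vector $V-\sigma(V)$ is nonnegative at a maximizer of $V$ and nonpositive at a minimizer $y$. So $0\le\beta\le\mathrm{sp}(V-\sigma(V))$. Let $P$ be the transition matrix for $y$ in the definition of $H$. Iterating $V\le\beta\mathbf e+PV$ until the chain hits $y$ gives

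$$\mathrm{sp}(V)\le H\,\mathrm{sp}(V-\sigma(V)).\tag{3}$$

This proves the bound on solutions.

For $\alpha>0$, let $V_\alpha$ be the fixed point of the contraction $V\mapsto(r+\sigma(V))/(1+\alpha)$. Then $R_r(V_\alpha)=\alpha V_\alpha$ and $\|\alpha V_\alpha\|_\infty\le\|r\|_\infty$. By (3), $\mathrm{sp}(V_\alpha)$ stays bounded, so $\mathrm{sp}(R_r(V_\alpha))\to0$ as $\alpha\to0$. Every limit point of $V_\alpha$ modulo constants solves (2).

(iii) Apply (i) to $U$ and a solution, in both orders. Taking $U$ to be a solution for the same or another reward gives the consequences.

(iv) Let $V'_\alpha$ be the fixed point for $r+te_y$. Then $v=V'_\alpha-V_\alpha\ge0$, and $(1+\alpha)v(s)\le\max v$ for $s\ne y$. So $y$ maximizes $v$. Let $\alpha\to0$. ∎

### A.2 Proof of Lemma 4.1

**Probability bound.** By Lemma A.1(iii), $g$ is Lipschitz, with $\partial_xg\ge0$ and $\sum_x\partial_xg=1$ almost everywhere. Therefore

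$$\Pr\big(\max_x\Delta_x\le\Delta\big)\le\sum_x\mathbb E\big[\partial_xg\cdot\mathbf 1\{\Delta_x\le\Delta\}\big].$$

Fix $x$ and all other rewards, and let $G(t)$ be the value of $g$ when $r(x)=t$. Let $t_0$ be the smallest $t\in[0,1]$ with $G(t+1)-G(t)\le\Delta$. If there is none, the conditional expectation of the $x$th term is zero. Otherwise it is at most

$$\phi\int_{t_0}^1G'(t)\,dt\le\phi\,\big(G(t_0+1)-G(t_0)\big)\le\phi\Delta .$$

Summing over $x$ proves the bound.

**Barriers.** Suppose $\Delta_x(r)\ge\Delta$. Let $V^*$ and $V'$ solve (2) for $r$ and $r+e_x$. Put $\psi=V^*-V'$, normalized so that $\psi(x)=0$. By Lemma A.1(ii), $\mathrm{sp}(\psi)\le3H$.

Off $x$ we have $R_r(V^*-\psi)=g+\Delta_x$. Concavity of $R_r$ along the line $V^*+\mathbb R\psi$ then gives, for $t\in[0,1]$ and $s\ne x$,

$$R_r(V^*-t\psi)(s)\ge g+t\Delta,\qquad R_r(V^*+t\psi)(s)\le g-t\Delta .\tag{4}$$

**Uniqueness.** Let $U$ be another solution with $U(x)=V^*(x)$, and let $t\in(0,1]$. By (4) and Lemma A.1(i), both $V^*-t\psi-U$ and $U-V^*-t\psi$ are maximized at $x$. So $|U-V^*|\le t\psi$. Letting $t\to0$ gives $U=V^*$.

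**Hitting time.** Let $Q$ be a worst-case kernel at $V^*$. Since $Q(V^*-\psi)\ge\sigma(V^*-\psi)$, off $x$ we have

$$\psi-Q\psi\ge R_r(V^*-\psi)-R_r(V^*)\ge\Delta .$$

Optional stopping bounds the expected hitting time of $x$ by $\mathrm{sp}(\psi)/\Delta\le3H/\Delta$. ∎

### A.3 Proof of Theorem 4.2

Put $\Delta=3H/K=\eta/(6\phi S)$ and $\gamma=K^{-8}$. By Lemma 4.1, part (a) fails with probability at most $\eta/6$.

#### A.3.1 Part (b)

**Lemma A.2.** There is a set $\mathcal B$ of at most $S^6$ vectors, depending only on $c$, with the following properties.

- Each $b\in\mathcal B$ has $\|b\|_1=1$, $b^\top\mathbf e=0$ and at most four nonzero entries.
- If $b^\top V\ne0$ for all $b\in\mathcal B$, then for every $p$ the minimizer of $q^\top V$ over the ball around $p$ is unique.

*Proof.* The ball is the image of the polytope in (1) under taking column sums. Suppose the minimizer is not unique. The edge graph of the optimal face is connected, so that face has an edge whose direction has a nonzero column-sum vector $b$. Then $b^\top V=0$ and $b^\top\mathbf e=0$.

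Let $\Gamma$ be the midpoint of this edge. Let $\mathcal L$ be the space of matrices with zero row sums that are supported in the support of $\Gamma$. The directions in which one can move both ways from $\Gamma$ form $\mathcal L$ if the cost constraint is slack, and $\mathcal L\cap c^\perp$ if it is tight. These directions form the line of the edge, so $\dim\mathcal L\in\{1,2\}$.

Hence $\mathcal L$ is spanned by one or two matrices of the form $e_x(e_y-e_{y'})^\top$. The line of the edge is $\mathcal L$ when the dimension is one, and $\mathcal L\cap c^\perp$ when it is two. It is therefore determined by $c$ and a pair of triples $(x,y,y')$, and $b$ has at most four nonzero entries. Let $\mathcal B$ contain one normalized $b$ for each such line. ∎

**Lemma A.3.** For each $b\in\mathcal B$ and each state $x$,

$$\Pr\big(\Delta_x(r)\ge\Delta,\ |b^\top V^*|\le\gamma\big)\le10^7\phi^5H^3K\gamma .$$

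*Proof.* Let $Y=\mathrm{supp}(b)\cup\{x\}$ and $k=|Y|$, so $2\le k\le5$. Condition on the rewards outside $Y$. Normalize solutions by $V(x)=0$, so that $\|V\|_\infty\le H$. Also $g\in[0,1]$, by Lemma A.1(iii) with $U=0$.

Partition the values of $(V|_{Y\setminus\{x\}},g)$ into half-open cells, with side $\gamma$ in each coordinate of $V$ and side $\gamma/K$ in $g$.

*Few cells meet the event.* Since $|b(x)|\le1/2$, some $y\ne x$ has $|b(y)|\ge1/8$. Once the intervals of the other $k-2$ coordinates are fixed, the condition $|b^\top V|\le\gamma$ confines $V(y)$ to an interval of length $24\gamma$. So the event meets at most $25\,(4H/\gamma)^{k-2}\,(2K/\gamma)$ cells.

*Each cell has small probability.* Let $r,r'$ belong to the event and give the same cell, with solutions $(V,g)$ and $(V',g')$. Put $t=\gamma/(3H)$, so that $|g-g'|<t\Delta$. Off $Y$ we have $R_r(V')=g'$.

Let $\psi$ be the barrier for $r$. By (4) and Lemma A.1(i), both $V-t\psi-V'$ and $V'-V-t\psi$ are maximized in $Y$. Hence

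$$\|V-V'\|_\infty\le\gamma+t\,\mathrm{sp}(\psi)\le2\gamma .$$

Since $r=g\mathbf e+V-\sigma(V)$, and likewise for $r'$, we get $\|r-r'\|_\infty\le5\gamma$. Each cell thus contributes probability at most $(5\phi\gamma)^k$.

Multiplying the two bounds gives $50\cdot5^k4^{k-2}\phi^kH^{k-2}K\gamma\le10^7\phi^5H^3K\gamma$. ∎

Take a union bound over $b$ and $x$. The probability that (a) holds and $|b^\top V^*|\le\gamma$ for some $b$ is at most

$$10^7(\phi SH)^7K^{-7}=10^7(\eta/18)^7\le\eta/6 .$$

Outside this event, (a) implies that $B$ misses every hyperplane $b^\perp$, because $|b^\top v|\le\mathrm{sp}(v)/2$. By Lemma A.2 the minimizer is unique throughout $B$. A unique minimizer over a polytope is locally constant in $V$, and $B$ is connected. This proves (b).

#### A.3.2 Part (c)

Call $r\in(0,1)^S$ *regular* if some influence is positive and $\sigma(V)=QV$ for all $V$ near $V^*$. Parts (a) and (b), applied to the uniform law with $\eta\to0$, show that almost every $r$ is regular.

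At a regular $r$, some state is reachable under $Q$ from everywhere, so $Z$ exists. For small $|t|$, the vector $V^*+tZe_y$ solves (2) for $r+te_y$. It is the unique solution, because influences are continuous in $r$. Fix a state $s_0$, independent of $r$. Then

$$f_y:=(Ze_y)(y)-(Ze_y)(s_0)=\frac{\partial\,(V^*(y)-V^*(s_0))}{\partial r(y)} .$$

Fix the rewards other than $r(y)$. On the regular points of this line, $V^*(y)-V^*(s_0)$ is nondecreasing by Lemma A.1(iv), and it lies in $[-H,H]$. So $f_y\ge0$, and its integral along the line is at most $2H$. Hence $\mathbb Ef_y\le2\phi H$, and Markov's inequality gives $\Pr(\sum_yf_y>K)\le\eta/9$.

Now suppose that (a) and (b) hold and $\sum_yf_y\le K$. Let $\mu$ be the stationary law of $Q$. Let $N(s,y)$ be the expected number of visits to $y$ strictly before hitting $x$, starting from $s$. Put $\tau(s)=\sum_yN(s,y)$, which is at most $K$ by Lemma 4.1.

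The solution of $(I-Q)v=e_y-\mu(y)\mathbf e$ with $v(x)=0$ is

$$(Ze_y)(s)=N(s,y)-\mu(y)\tau(s).$$

Since $0\le N(s,y)\le N(y,y)$,

$$\mathrm{sp}(Ze_y)\le N(y,y)+\mu(y)K\le f_y+N(s_0,y)+2\mu(y)K .$$

Summing over $y$ gives $W(Q)\le4K$. The total failure probability is at most $\eta/6+\eta/6+\eta/9<\eta/2$. ∎

## Appendix B. Analysis of the Estimators

### B.1 Proof of Lemma 5.1

The case of constant $V$ is trivial, so normalize $\min V=0$ and $\max V=1$. The functions $V^\lambda$ of Lemma D.1 take values in $[0,1]$ and increase with $\lambda$. By that lemma,

$$|\sigma_{p'}(V)-\sigma_p(V)|\le\sup_\lambda|(p'-p)^\top V^\lambda|\le\int_0^1D_t\,dt,\qquad D_t=\sup_\lambda\big|(p'-p)(\{V^\lambda>t\})\big| .$$

The first claim follows from $D_t\le\mathrm{TV}(p',p)$.

Now let $p'=\hat p$. For fixed $t$ the sets $\{V^\lambda>t\}$ are nested, so they are initial segments of one ordering of the states. Lemma D.2 gives

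$$\mathbb E\,e^{nD_t^2}\le1+\int_1^\infty2u^{-2}\,du=3 .$$

Jensen's inequality in $t$ completes the proof. ∎

### B.2 Proof of Theorem 5.2

Hats denote the empirical model, to which Lemma A.1 applies with $1/\rho$ in place of $H$. Put $\Delta=3H/K$ and $t=\epsilon/(6H)$, and let $\psi$ be as in (4).

The three vectors $V^*$ and $V^*\pm t\psi$ do not depend on the samples and have span at most $2H$. By Lemma 5.1 and a union bound, with probability at least $1-9SAe^{-\Lambda}=1-\eta/4$, each of them satisfies

$$\|\hat\sigma(U)-\sigma(U)\|_\infty\le\xi:=2H\sqrt{\Lambda/n}.$$

Lemma A.1(iii) with $U=V^*$ gives $|\hat g-g|\le\xi$. The bound on $n$ gives $2\xi<\epsilon/(2K)=t\Delta$. So by (4), at every state other than $x$,

$$\hat R_r(V^*+t\psi)<\hat g<\hat R_r(V^*-t\psi).$$

Normalize $\hat V(x)=V^*(x)$. Lemma A.1(i) yields $|\hat V-V^*|\le t\psi\le\epsilon/2$, and hence $\mathrm{sp}(\hat V-V^*)\le\epsilon$. ∎

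### B.3 Proof of Theorem 5.3

Fix a reward satisfying Theorem 4.2. Put $\gamma=K^{-8}$ and $\theta=\sqrt{S\Lambda/n_0}$. The parameter choices and $\epsilon\le\epsilon_0$ give $J\ge L$ and

$$\theta^2\le S^2A\Lambda\,2^{-J}\le2^{L-J},\qquad KH\theta\le\frac{S\sqrt{A\Lambda}\,\epsilon}{64}\le\frac\gamma{64}.\tag{5}$$

**Pilot.** Hoeffding's inequality and a union bound over subsets of states give

$$\Pr\big(\mathrm{TV}(\hat p_s^a,p_s^a)>\theta\big)\le2^Se^{-2S\Lambda}\le e^{-\Lambda}.$$

Put $v=\hat V-V^*$. By this bound and Theorem 5.2, except with probability $\eta/36+\eta/4$, all these distances are at most $\theta$ and

$$\mathrm{sp}(v)\le9KH\theta<\gamma .$$

Condition on such a pilot. Then $\mathrm{sp}(\hat V)\le2H$. By Theorem 4.2(b), $\sigma(U)=QU$ and $\hat\sigma(U)=\hat QU$ for all $U\in B$.

**Estimated sensitivities.** If $\mathrm{sp}(u)=\gamma$, then Lemma 5.1, applied at $V^*$ and at $V^*+u$, gives $\|(\hat Q-Q)u\|_\infty\le3H\theta$.

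Work in $\mathbb R^S/\mathbb R\mathbf e$ with the span norm, and put $E=Z(\hat Q-Q)$. Theorem 4.2(c) and (5) give

$$\|E\|\le12KH\theta/\gamma\le1/2 .$$

Since $I-\hat Q=(I-Q)(I-E)$, the inverse $\hat Z=(I-E)^{-1}Z$ exists, and $\hat W\le2W(Q)\le8K$.

**Newton step.** Put $F=\sigma(\hat V)-\hat\sigma(\hat V)$. We have both

$$R_r(\hat V)=\hat g\,\mathbf e+F\qquad\text{and}\qquad R_r(\hat V)=g\,\mathbf e-(I-Q)v .$$

So modulo constants, $F=-(I-Q)v$ and $\hat V+\hat ZF-V^*=-(I-E)^{-1}Ev$. By (5),

$$\mathrm{sp}(\hat V+\hat ZF-V^*)\le216\,K^8(KH\theta)^2\le\frac{216}{4096}\cdot\frac{\epsilon^2}{\epsilon_0}\le\frac\epsilon3 .\tag{6}$$

**Bias.** The level means telescope. If $p'_{s,a}$ is the empirical law of $2^J$ samples from $p_s^a$, then

$$\mathbb E\sum_j\bar X_j=\sum_{s,a}\pi(a|s)\big(\mathbb E\,\sigma_{p'_{s,a}}(\hat V)-\sigma_{\hat p_s^a}(\hat V)\big)z_s .$$

By Lemma 5.1 and Jensen's inequality, this differs from $\hat ZF$ in span by at most

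$$8K\cdot2H\sqrt{\log3}\;2^{-J/2}\le\epsilon/3 .\tag{7}$$

**Fluctuation.** Let $C$ denote absolute constants. At level $j$, given $(s,a)$, Lemma 5.1 bounds the sub-Gaussian norm of $\sigma_{p'}(\hat V)-\sigma_{p''}(\hat V)$ by $CH2^{-j/2}$. At the lowest level this uses $\theta\le2^{-j/2}$ from (5).

The entries of $z_s/w_s$ lie in $[0,1]$, so each coordinate of $X$ has sub-Gaussian norm at most $CKH2^{-j/2}$. By Lemma D.3, each coordinate of $\sum_j(\bar X_j-\mathbb E\bar X_j)$ has squared sub-Gaussian norm at most

$$C\sum_j\frac{K^2H^22^{-j}}{M2^{J-j}}\le\frac{C(L+1)\epsilon^2}{M}.$$

For $C_0$ large enough, all coordinates are at most $\epsilon/6$ in absolute value, except with probability $2Se^{-\Lambda}\le\eta/18$.

**Conclusion.** Together with (6) and (7), this bounds the span error by $\epsilon$. The failure probability is at most $\eta/2+\eta/36+\eta/4+\eta/18<\eta$. The number of samples is at most $SAn_0+(L+1)M2^J$. Since $L=O(\Lambda)$, this is $O(\Lambda^3K^2H^2/\epsilon^2)$. ∎

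## Appendix C. Proofs of the Lower Bounds

### C.1 Construction

The states are $z$ and $x_k,y_k$ for $1\le k\le m$, where $m\ge2$. Put $c(x_k,y_k)=c(y_k,x_k)=2\rho$, and $c=1$ for all other pairs of distinct states. Then $d=c^{1/l}$ is an ultrametric of diameter one.

The policy always plays one action, and all other actions lead to $z$. Fix $0<\omega\le\rho$. For $u\in[\omega,2\omega]^m$, the nominal transitions of the played action are as follows.

- From $x_k$, move to $y_k$ with probability $1/2+u_k$, and otherwise stay.
- From $y_k$ or $z$, move to $z$ with probability $1-\rho$, and otherwise move to a uniformly chosen state among $x_1,\dots,x_m$.

This chain is irreducible and aperiodic. From any state it is at $z$ after two steps with probability at least $(1-\rho)/2$, so its mixing time is bounded by an absolute constant. Nature, however, can reduce the escape probability from $x_k$ to $u_k$.

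All rewards below satisfy $r(x_k)\in[0,1/8]$ and $r(y_k),r(z)\in[1/2,1]$. Put $\zeta=200\rho\epsilon\le1$.

**Lemma C.1.** Let $i$ minimize $r(x_k)$, and suppose some $j\ne i$ has $r(x_j)\le r(x_i)+\omega/(16\rho)$. Let $u$ and $u'$ agree, except that $u_j=\omega$ and $u'_j=(1+\zeta)\omega$. If $n\le1/(10\omega^2\zeta^2)$, then the failure probabilities of any $n$-learner under $u$ and $u'$ average at least $1/4$.

*Proof.* **Nature's response.** For a vector $V$, put $h_k=V(y_k)-V(x_k)$. Then

$$\sigma(V)(x_k)\le V(x_k)+u_kh_k,\qquad\text{with equality if } h_k\ge2\rho\,\mathrm{sp}(V).\tag{8}$$

The inequality comes from moving mass $1/2$ from $y_k$ to $x_k$, which costs $\rho$. Under the stated condition, no move out of $x_k$ or $y_k$ gains more than $h_k/(2\rho)$ per unit cost, which gives equality.

**A lower bound on $g$.** Let $U$ equal $0$ on the states $x_k$ and $1/(8\rho)$ elsewhere. By (8),

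$$R_r(U)(x_k)\ge r(x_i)+\omega/(8\rho).$$

From every other state, nature must leave mass at least $1-2\rho$ at $z$. There $R_r(U)\ge1/4\ge r(x_i)+\omega/(8\rho)$. Lemma A.1(iii) gives $g\ge r(x_i)+\omega/(8\rho)$.

**Separation.** Let $V$ be any solution, so $\mathrm{sp}(V)\le1/\rho$. For $k\in\{i,j\}$, (8) gives

$$h_k\ge\frac{g-r(x_k)}{u_k}\ge\frac1{32\rho}\ge2 .$$

Equality therefore holds in (8), so $g=r(x_k)+u_kh_k$ for both indices. Thus

$$u_ih_i-u_jh_j=r(x_j)-r(x_i).$$

The same statements hold for any solution $V'$ under $u'$. Subtracting the two identities,

$$\omega\zeta h'_j=u_i(h'_i-h_i)-\omega(h'_j-h_j)\le3\omega\,\mathrm{sp}(V'-V).$$

Hence $\mathrm{sp}(V'-V)\ge\zeta/(96\rho)>2\epsilon$, and no output succeeds in both models.

**Indistinguishability.** Give the learner all $n$ samples at every pair. Only those at $x_j$ differ in law. Their Kullback–Leibler divergence is at most

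$$\frac{n(\omega\zeta)^2}{1/4-4\omega^2}\le5n\omega^2\zeta^2\le\frac12 .$$

By Pinsker's inequality the total variation distance is at most $1/2$. So the two failure probabilities sum to at least $1/2$. ∎

### C.2 Proof of Theorem 6.1

Take $m=2$, $r(x_1)=r(x_2)=0$, and all other rewards equal to one. Given $n$, choose $\omega\le\rho$ small enough that $n\le1/(10\omega^2\zeta^2)$, and apply Lemma C.1. ∎

### C.3 Proof of Theorem 6.2

Take $m=(S-1)/2$ and $\omega=128\rho\eta/(\phi m)$, which is at most $\rho$. Draw each $r(x_k)$ uniformly from $[0,1/\phi]$ and the other rewards uniformly from $[1/2,1]$.

The two smallest values of $r(x_k)$ differ by at most $\omega/(16\rho)$ with probability

$$1-(1-8\eta/m)^m\ge1-e^{-8\eta}>4\eta .$$

Independently of $r$, draw the $u_k$ independently and uniformly from $\{\omega,(1+\zeta)\omega\}$. Condition on a reward in the event above, which determines $i$ and $j$, and on all $u_k$ with $k\ne j$. If $n\le1/(10\omega^2\zeta^2)$, Lemma C.1 gives a conditional failure probability of at least $1/4$.

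The overall failure probability then exceeds $\eta$, so it exceeds $\eta$ for some fixed $u$. An accurate learner therefore needs

$$n>\frac1{10\,\omega^2\zeta^2}=\frac{\phi^2m^2}{10\cdot128^2\cdot200^2\,\rho^4\eta^2\epsilon^2}.$$

Since $m\ge S/3$, the theorem follows. ∎

## Appendix D. Auxiliary Lemmas

**Lemma D.1** (linear programming duality; see [13]). Let $V^\lambda(x)=\min_y\{V(y)+\lambda c(x,y)\}$. Then $\sigma_p(V)=\sup_{\lambda\ge0}\{p^\top V^\lambda-\lambda\rho\}$.

**Lemma D.2** ([14]). If $\hat F$ is the empirical distribution function of $n$ independent samples from a distribution function $F$ on $\mathbb R$, then $\Pr(\sup|\hat F-F|>t)\le2e^{-2nt^2}$ for all $t>0$.

**Lemma D.3** ([15, Sections 2.5–2.6]). Define the sub-Gaussian norm by $\|X\|_{\psi_2}=\inf\{t>0:\mathbb E\,e^{X^2/t^2}\le2\}$. Then $\Pr(|X|>t)\le2\exp(-t^2/\|X\|_{\psi_2}^2)$. There is an absolute constant $C$ such that independent random variables $X_i$ satisfy

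$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{\psi_2}^2\le C\sum_i\|X_i\|_{\psi_2}^2 .$$
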